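\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\newcommand\E{\mathbb E}
\newcommand\bbP{\mathbb P}
\newcommand\R{\mathbb R}
\newcommand\cL{\mathcal L}
\newcommand\cN{\mathcal N}
\newcommand\cP{\mathcal P}
\newcommand\one{\mathbf 1}
\newcommand\rr{\mathsf r}
\newcommand\bh{\mathbf h}
\newcommand\COST{\mathrm{COST}}
\newcommand\Dout{\Delta^{\mathrm{out}}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Hierarchical Bayesian Deep Learning at the Canonical Rate\\ with Cost Polynomial in the Depth}
\author{Claude}
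\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical Bayesian neural networks infer the scales of their priors along with their weights. For trace-class ReLU networks, Chada, Cotter, Law and Liang proved that multilevel particle marginal Metropolis--Hastings (MLPMMH) reaches mean-square error $\mathcal O(\varepsilon^2)$ at cost $C\varepsilon^{-2}$, and left the dependence on the depth $D$ open. We show that their constant can be as large as $e^{cD^2}$. We then construct a branching variant whose constant is polynomial in $D$, for every hyperprior that gives positive mass to small scales. The constant is $\mathcal O(D^{1+2/s})$ for a decay exponent $s\ge3/2$, and $\mathcal O(D^8)$ for every $s>1/2$. The depth and the decay exponent may themselves be inferred. We assume no lower bound on the likelihood, no mixing condition, and no continuity of the quantity of interest. The proof rests on a stability estimate for Gaussian ReLU networks whose constant is independent of depth, widths and variances.
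\end{abstract}

\section{Introduction}

This paper concerns the cost of hierarchical Bayesian inference for deep neural networks. With network parameters $\theta$, hyperparameters $\mu$ and likelihood $\cL$, the task is to compute expectations $\pi(\varphi)$ under
\[
\pi(d\theta,d\mu)=Z^{-1}\cL(\theta)\,\bar\pi(d\theta|\mu)\,\pi_0(d\mu).
\]
We take $\bar\pi$ to be the trace-class neural network (TNN) prior of Sell and Singh \cite{SS}. Its variances decay along each layer with an exponent $s$, and the infinitely wide network exists for $s>1/2$.

Multilevel Monte Carlo (MLMC) \cite{Giles} was applied to width truncations of this prior, for fixed $\mu$, in \cite{CJLS}. Building on particle MCMC \cite{ADH} and its multilevel version \cite{JKLZ}, Chada, Cotter, Law and Liang \cite{CCLL} treat unknown weight and bias scales $(\sigma_A,\sigma_b)$. Their main result \cite[Theorem 4.1]{CCLL} gives mean-square error (MSE) $C\varepsilon^2$ at cost $C\varepsilon^{-2}$. It requires unnormalized densities bounded above and below, a uniform minorization of the Markov kernels, and a variance rate $\beta$ exceeding the cost rate $\gamma$. Here $\beta=2s-1$, and dense layers have $\gamma=2$ once the depth $D$ is at least three, so the last condition reads $s>3/2$. Both $s$ and $D$ are fixed, and the complexity in $D$ is listed as a question for future work.

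Depth is a particular difficulty for hierarchical models. Mean-square perturbation bounds lose a factor of order $\sigma_A^2$ in each layer. A known $\sigma_A$ can be tuned to make this factor one, but a hyperprior also charges larger values. For the log-normal hyperprior of \cite{CCLL}, $\E[\sigma_A^{2D}]$ grows like $e^{cD^2}$. We show that this growth occurs in the actual cost of MLPMMH, and we remove it by controlling the first moment of a scale-invariant error.

Several ingredients come from earlier work. Hanin and Rolnick \cite{HR} count sign changes in random ReLU networks by a Kac--Rice (co-area) formula, with bounds involving gradient norms and bias densities. Hanin and Nica \cite{HN} replace ReLU gates by independent bits. Our stability lemma combines these two ideas in a way that cancels all scales. Orthogonal alignment of hidden layers and Bures--Wasserstein estimates are used in \cite{GMRM,BT}, and the Markov chain of Gram matrices appears in \cite{AYO}. Restoring the variance of a discarded tail is familiar from L\'evy processes \cite{AR}. Splitting and Russian roulette are classical \cite{KH}; Giles and Haji-Ali \cite{GH} use branching at deterministic times within MLMC. Finally, we randomize the level as in \cite{RG} and correct a coarse PMMH chain by importance weights as in \cite{CFJLV}.

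\subsection{Contributions}
\begin{itemize}
\item \textbf{Algorithmic contribution.} We introduce B-MLPMMH, in which fine and coarse networks are aligned after each layer, and pairs of networks branch according to their distance.
\item \textbf{Theoretical guarantees.} Theorem \ref{thm:main} gives the canonical rate for all $s>1/2$ with an explicit polynomial dependence on $D$. It places no condition on the law of the scales, and allows hyperpriors on $D$ and $s$. It covers Gaussian and softmax likelihoods, neither of which is bounded away from zero.
\item \textbf{Separation from MLPMMH.} At $s=2$, the value in the regression experiment of \cite{CCLL}, the constant of MLPMMH can be $e^{cD^2}$, whereas ours is $\mathcal O(D^2)$. When $s$ is unknown, MLPMMH can require cost $\exp(c\varepsilon^{-2/7})$ on a problem where ours is $\mathcal O(\varepsilon^{-2})$.
\end{itemize}

\subsection{Outline}
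Section \ref{sec:model} sets up the model and the couplings. Section \ref{sec:method} defines the estimator, Section \ref{sec:theory} states the results, and Section \ref{sec:conc} concludes. Supporting results are collected in Appendix \ref{app:support}, and all proofs are in Appendix \ref{app:proofs}.

\section{Model Formulation}\label{sec:model}

Fix training inputs $x_1,\dots,x_N\in\R^n$, $N\ge1$, and a test input $x_0$. The network $g(\cdot,\theta):\R^n\to\R^m$ has $D\ge2$ affine layers and activation $\nu(z)=\max\{0,z\}$. The likelihood and the quantity of interest are
\[
\cL(\theta)=\prod_{i=1}^N\cL_i(g(x_i,\theta)),\qquad \varphi(\theta,\mu)=\Psi(g(x_0,\theta),\mu).
\]
The hyperparameter is $\mu=(D,s,(\sigma_{A,d},\sigma_{b,d})_{d\le D})$, with positive scales. The model of \cite{CCLL} is the case where $D,s$ are deterministic and the scales are common to all layers.

\begin{ass}\label{ass}
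The function $\Psi$ is Borel with $|\Psi|\le1$. Each $\cL_i:\R^m\to[0,1]$ is Borel and has total variation at most $\mathsf V$ on every line parallel to a coordinate axis. Moreover $Z>0$, and $1/2<s\le\bar s$ holds $\pi_0$-almost surely for some $\bar s<\infty$.
\end{ass}

Softmax likelihoods, and Gaussian likelihoods scaled to have maximum one, are log-concave. They are therefore unimodal on lines, and one may take $\mathsf V=2$.

\subsection{Trace-class neural network priors}

Given $\mu$, the weights and biases are independent centred Gaussians. The variance of $b_{i,d}$ is $\sigma_{b,d}^2i^{-s}$. The variance of $A_{ij,d}$ is $\sigma_{A,d}^2$ times $i^{-s}$, $(ij)^{-s}$ or $j^{-s}$, according as $d=1$, $1<d<D$ or $d=D$.

Since $\nu$ is positively homogeneous, we may rewrite the network in standard Gaussian coordinates. Put $\lambda_j=(2s-1)j^{-2s}$ and $a_d=\sigma_{A,d+1}/\sqrt{2s-1}$. Put $\bar b_d=\sigma_{b,d+1}$ for $d<D-1$ and $\bar b_{D-1}=m^{-s/2}\sigma_{b,D}$. Starting from $h_0(x)=(\sigma_{b,1},\sigma_{A,1}x)$, define
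\begin{equation}\label{eq:layer}
h_d=F_d(h_{d-1}),\qquad F_d(h)=\Big(\bar b_d,\ \big(a_d\sqrt{\lambda_j}\,\nu(\ip{\xi_{j,d}}h)\big)_{j\ge1}\Big),\qquad 1\le d<D,
\end{equation}
where the $\xi_{j,d}$ have independent standard normal entries. Neuron $j$ of layer $d$ has pre-activation $j^{-s/2}\ip{\xi_{j,d}}{h_{d-1}}$, and
\[
g(x,\theta)=\Xi h_{D-1}(x)+b'.
\]
Here $\Xi$ is a standard Gaussian matrix with $m$ rows, and the $b'_i\sim\cN(0,\sigma_{b,D}^2(i^{-s}-m^{-s}))$ are independent.

The Gram matrices $K_d$ of $\bh_d=(h_d(x_i))_{i=0}^N$ form a Markov chain:
\begin{equation}\label{eq:gram}
K_d=\bar b_d^2\one\one^T+a_d^2\sum_j\lambda_j\nu(u_j)\nu(u_j)^T,\qquad u_j\ \text{i.i.d. }\cN(0,K_{d-1}).
\end{equation}
The conditional law of the outputs depends only on $K_{D-1}$. Set
\[
\Phi(y^0,\dots,y^N)=\Psi(y^0,\mu)\prod_{i=1}^N\cL_i(y^i),\qquad
\Gamma^\Psi(\mu)=\E[\Phi(\Xi\bh_{D-1}+b')\,|\,\mu].
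\]
Then $Z=\pi_0(\Gamma^1)$ and $\pi(\varphi)=\pi_0(\Gamma^\Psi)/Z$. We often omit $\Psi$ and $\mu$ from the notation.

\subsection{Multilevel Structure}\label{sec:ml}

For an integer $k\ge1$, let
\[
\lambda^k_j=\lambda_j\quad(j\le k),\qquad \lambda^k_j=k^{-2s}\quad(k<j\le2k),\qquad \lambda^k_j=0\quad(j>2k).
\]
Thus $k$ additional neurons carry approximately the mass of the whole tail. Write $F^k_d$ and $\Gamma_k$ for $F_d$ and $\Gamma$ with $\lambda^k$ in place of $\lambda$.

For nonzero vectors let $\vartheta(h,h')$ be their angle, and put
\[
\rr(h,h')=1\wedge\big|\log(|h|/|h'|)\big|,\qquad \rho=\vartheta+\rr.
\]
Each of these satisfies the triangle inequality, and elementary geometry gives
\begin{equation}\label{eq:rho}
\rho(h,h')\le C\Big(1\wedge\frac{|h-h'|}{|h|}\Big),\qquad
|h-h'|\le2\rho(h,h')|h|\quad\text{if }\rho(h,h')\le\tfrac14 .
\end{equation}
A \emph{pair} $X=(\bh,\tilde\bh)$ consists of coarse vectors $h^0,\dots,h^N$ and fine vectors $\tilde h^0,\dots,\tilde h^N$, all nonzero. Its separation is $R(X)=\sum_{i=0}^N\rho(h^i,\tilde h^i)$.

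\paragraph{Hidden layers.} Define a Markov chain of pairs by $X_0=(\bh_0,\bh_0)$ and the following step. Given $X_{d-1}=(\bh,\tilde\bh)$, use the same $\xi_{j,d}$ in $F^k_d$ and $F^{2k}_d$, and view both as maps into $\R^{4k+1}$. Choose, measurably, an orthogonal map $O_d$ acting only on the coordinates $k<j\le4k$ which minimizes
\begin{equation}\label{eq:procrustes}
\sum_{i=0}^N|\tilde h^i|^{-2}\,\big|F_d^k(\tilde h^i)-O_dF_d^{2k}(\tilde h^i)\big|^2 .
\end{equation}
This is an orthogonal Procrustes problem, solved by a singular value decomposition (SVD). Set
\begin{equation}\label{eq:step}
X_d=\big(F_d^k(\bh),\,O_dF_d^{2k}(\tilde\bh)\big).
\end{equation}
Orthogonal maps preserve Gram matrices. Hence the two components follow \eqref{eq:gram} with $\lambda^k$ and $\lambda^{2k}$ respectively.

\paragraph{Output layer.} Given a pair $X$, put $e=h^0/|h^0|$ and $t=|h^0|/|\tilde h^0|$. Let $O$ be a plane rotation through the angle $\vartheta(h^0,\tilde h^0)$ taking $\tilde h^0/|\tilde h^0|$ to $e$. Draw $\Xi$ and $b'$, and set $z=\Xi e$. Using $z$ and fresh randomness, draw $z'$ so that $(tz,z')$ is a maximal coupling of $\cN(0,t^2I_m)$ and $\cN(0,I_m)$. The usual rejection method does this at expected cost $\mathcal O(m)$ \cite{JOA}. Define
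\[
\Xi'=(\Xi+(z'-z)e^T)\,O,\qquad \Dout(X)=\Phi(\Xi'\tilde\bh+b')-\Phi(\Xi\bh+b').
\]
The matrix $\Xi'$ is again standard Gaussian, so $\E[\Dout(X_{D-1})]=\Gamma_{2k}-\Gamma_k$.

\section{Hierarchical Bayesian Estimation with Branching}\label{sec:method}

\subsection{Branching increments}

We will bound the first moment of $R(X_d)$ by $CD^2\eta_k$, where $\eta_k=N^2k^{-s}$. By itself this gives a variance bound of order $k^{-s}$ at a cost of order $k$, which is insufficient for small $s$. In that case we assign more samples to pairs that have drifted apart. Define
\[
\begin{array}{lll}
U(X)=1+R(X)/(D^2\eta_k),\quad&\omega(s)=7/(2s),\quad&\text{if }s<3/2,\\[2pt]
U(X)=1,&\omega(s)=2/s,&\text{if }s\ge3/2.
\end{array}
\]

\begin{algorithm}[ht]
\caption{Branching estimator of $\Gamma_{2k}-\Gamma_k$}\label{alg:branch}
\begin{algorithmic}[1]
\State Start with the population $\cP_0=\{X_0\}$.
\For{$d=1,\dots,D-1$}
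\State Independently for each $X\in\cP_{d-1}$, draw $X'$ by \eqref{eq:step} and $u$ uniform on $(0,1)$.
\State Place $\lfloor u+U(X')/U(X)\rfloor$ copies of each such $X'$ in $\cP_d$.
\EndFor
\State For each $X\in\cP_{D-1}$, let $\bar\Delta(X)$ be the mean of $k$ independent draws of $\Dout(X)$.
\State Return $\Delta=\sum_{X\in\cP_{D-1}}\bar\Delta(X)/U(X)$.
\end{algorithmic}
\end{algorithm}

Given $\mu$ and a sample size $M\ge2$, put
\[
k_l=2^l\lceil N^{3/s}D^{\omega(s)}\rceil,\quad L=\lceil\log_2M\rceil,\quad
\delta=\min\{2s-1,\tfrac12\},\quad J=\lceil\min\{\delta^{-1},L\}\rceil .
\]
Let $\Delta_0$ be $\Phi$ evaluated at the outputs of one network with profile $\lambda^{k_0}$. For $l\ge1$, let $\Delta_l$ be the output of Algorithm \ref{alg:branch} with $k=k_{l-1}$. Draw $l\in\{0,\dots,L\}$ with probability $p_l\propto2^{-(1+\delta/2)l}$ and compute $\Delta_l/p_l$. Let $Y^\Psi(\mu)$ be the mean of $J$ independent repetitions. The same simulations, with $\Psi$ replaced by $1$, give $Y^1(\mu)$.

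\subsection{B-MLPMMH}

Fix $\kappa\in(0,1]$ and a proposal $Q$ on the hyperparameters. For each $\mu$, let $\mathsf P_\mu$ be the law of a random guide $\hat p\in[\kappa,1]$. An example is a sequential Monte Carlo estimate of the marginal likelihood of a small network, floored at $\kappa$.

Start from $\bar\Pi(d\mu,d\hat p)=\pi_0(d\mu)\mathsf P_\mu(d\hat p)$ and run a PMMH chain $(\mu_t,\hat p_t)_{t=1}^M$ with target $\Pi\propto\hat p\,\bar\Pi$. At each step a fair coin selects either $Q$ or the independence proposal $\pi_0$. A fresh guide is drawn at the proposed point, and the Metropolis--Hastings ratio of the selected proposal is used.

Given the chain, compute $(Y^\Psi(\mu_t),Y^1(\mu_t))$ independently for each $t$. The estimator $\hat\varphi_M$ is the projection onto $[-1,1]$ of
\begin{equation}\label{eq:est}
\frac{\sum_{t=1}^MY^\Psi(\mu_t)/\hat p_t}{\sum_{t=1}^MY^1(\mu_t)/\hat p_t},
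\end{equation}
and is zero if the denominator is not positive. The choice $\hat p\equiv1$, $Q=\pi_0$ is allowed, and makes all $M$ terms independent.

\section{Theoretical results}\label{sec:theory}

Arithmetic operations, elementary functions, scalar normal or uniform draws, and evaluations of $\Psi$ or $\cL_i$ have unit cost. A QR decomposition or SVD of a $p\times q$ matrix costs $\mathcal O(pq\min\{p,q\})$. Let $c_0$ bound the expected cost of each PMMH step, including the initial one. For $\hat p\equiv1$ and $Q=\pi_0$, this is the cost of a draw from $\pi_0$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass} there is a constant $C$, depending only on $(m,\mathsf V,\bar s,\kappa)$, such that for every $M\ge2$,
\[
\E[(\hat\varphi_M-\pi(\varphi))^2]\le\frac{C}{Z^2M},\qquad
\E[\COST(\hat\varphi_M)]\le CM(c_0+\Lambda_M)+CnN^2,
\]
where
\[
\Lambda_M=\int N^{2+3/s}\,D^{1+\omega(s)}\,\min\Big\{\frac1{2s-1},\log M\Big\}^2\,\pi_0(d\mu).
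\]
In particular, if $c_0<\infty$ and $\int D^8(2s-1)^{-2}d\pi_0<\infty$, then MSE $\varepsilon^2$ is attained at expected cost $\mathcal O(\varepsilon^{-2})$.
\end{theorem}

The scales enter these bounds only through $Z$. The next result shows that $Z$ does not hide a dependence on depth in the model of \cite{CCLL}. Here $\zeta$ is the Riemann zeta function.

\begin{cor}\label{cor}
Fix $s>1/2$, the data, and a Gaussian or softmax likelihood. Let $(\sigma_A,\sigma_b)$ be common to all layers, with a fixed law that can be sampled at finite expected cost and satisfies
\[
\pi_0\big(\sigma_A^2\zeta(2s)\le1,\ \sigma_b\le1\big)>0 .
\]
Log-normal and half-Cauchy laws qualify. There is a constant $C$, independent of $D\ge2$, $\varepsilon\in(0,1)$ and the Borel function $|\Psi|\le1$, such that MSE $\varepsilon^2$ is attained at expected cost at most
\[
CD^{1+2/s}\varepsilon^{-2}\quad(s\ge3/2),\qquad\qquad CD^{1+7/(2s)}\varepsilon^{-2}\quad(1/2<s<3/2).
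\]
\end{cor}

\subsection{Comparison with MLPMMH}

Take $m=1$, $\cL\equiv1$, $|x_0|=1$ and the bounded Lipschitz function $\Psi(y)=1\wedge\nu(y)$. MLPMMH then needs no reweighting. It is the usual multilevel sum over the truncations of width $2^l$, $L_{\min}\le l\le L_{\max}$, with successive networks sharing their weights. We grant it exact independent samples and charge one operation for each weight.

\begin{prop}\label{prop:lower}
In this example, suppose the levels and sample sizes of MLPMMH give MSE at most $\varepsilon^2$.
\begin{enumerate}
\item[(a)] Fix $s\in(1/2,5/2)$ and let $\sigma_A,\sigma_b$ be independent nondegenerate log-normal variables. There is $c>0$ such that, for each sufficiently large $D$ and all sufficiently small $\varepsilon$ (depending on $D$),
$\COST\ge e^{cD^2}\varepsilon^{-2}$.
\item[(b)] Let $D=2$ and $\sigma_A=\sigma_b=1$, and let $s$ have density $6(2s-1)^2$ on $(1/2,1]$. There is $c>0$ such that $\COST\ge\exp(c\varepsilon^{-2/7})$ for all sufficiently small $\varepsilon$.
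\end{enumerate}
\end{prop}

Here $Z=1$. Theorem \ref{thm:main} gives cost $\mathcal O(D^2\varepsilon^{-2})$ in (a) with $s=2$, and $\mathcal O(\varepsilon^{-2})$ in (b).

\section{Conclusion}\label{sec:conc}

Hierarchical inference for trace-class ReLU networks is possible at the canonical rate with a constant polynomial in the depth, throughout the range $s>1/2$. The depth and the decay exponent can be included among the unknowns.

The result concerns a modified estimator, and its proof uses both the ReLU activation and the Gaussian prior. We do not claim that the powers of $D$ and $N$ are optimal. The factor $Z^{-2}$ is typically exponential in $N$; the constants in \cite{CCLL} also depend on a lower bound for the normalizing constants. Our bound does not quantify the benefit of a good guide, and we have not tested the method numerically.

\appendix
\section{Supporting results}\label{app:support}

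In these statements $\mu$ and $k\ge1$ are fixed, $\|\cdot\|_p$ is the $L^p$ norm, and $C$ depends only on $(m,\mathsf V,\bar s)$. The first lemma is the source of our control over depth.

\begin{lem}[Stability]\label{lem:stab}
Let $H$ be a composition of finitely many, possibly zero, independent maps
\[
h\mapsto\big(\bar b,(\alpha_j\nu(\ip{\xi_j}h))_{j\le w}\big),
\]
with independent standard Gaussian vectors $\xi_j$. The finite width $w$ and the constants $\bar b>0$, $\alpha_j\ge0$ are arbitrary in each layer. Let $\xi$ be a further independent standard Gaussian vector. For all nonzero $h,h'$ and all $t\in\R$,
\[
\E\big|\one\{\ip\xi{H(h)}>t\}-\one\{\ip\xi{H(h')}>t\}\big|\le4\rho(h,h').
\]
Consequently $\E\,\vartheta(H(h),H(h'))\le13\rho(h,h')$.
\end{lem}

\begin{lem}\label{lem:tail}
Let each of $S_1,\dots,S_p$ have the law of $S=\sum_j\lambda_j^k\nu(z_j)^2$, with $z_j$ independent standard normal. Let $W_1,\dots,W_p\ge0$. Whatever the joint law of these variables,
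\[
\Big\|\sum_{i=1}^p1\wedge\frac{W_i}{\sqrt{S_i}}\Big\|_2\le C\sqrt p\,\Big\|\Big(\sum_iW_i^2\Big)^{1/2}\Big\|_4+Cpk^{-s},
\]
where a term with $S_i=0$ is read as $1$.
\end{lem}

\begin{lem}[One layer]\label{lem:one}
Write $F=F_d^k$. For deterministic nonzero vectors,
\begin{enumerate}
\item[(i)] $\|\rho(F(h),F(h'))\|_2\le C(\rho(h,h')+k^{-s})$;
\item[(ii)] $\E\,\rr(F(h),F(h'))\le\rr(h,h')+C(\vartheta(h,h')+k^{-s})$;
\item[(iii)] $\big\|\sum_{i=0}^N\rho(F(\tilde h^i),O_dF_d^{2k}(\tilde h^i))\big\|_2\le C\eta_k$, with $O_d$ as in \eqref{eq:procrustes}.
\end{enumerate}
\end{lem}

\begin{lem}[Propagation]\label{lem:prop}
The chain \eqref{eq:step} satisfies
\begin{align}
\E[R(X_d)^2\,|\,X_{d-1}]&\le C(R(X_{d-1})+\eta_k)^2,&&1\le d<D,\label{eq:second}\\
\E[R(X_{d'})\,|\,X_d]&\le C(DR(X_d)+D^2\eta_k),&&0\le d\le d'<D.\label{eq:first}
\end{align}
\end{lem}

\begin{lem}[Output layer]\label{lem:out}
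For every pair $X$ we have $|\Dout(X)|\le2$ and $\E|\Dout(X)|\le CNR(X)$. Moreover $\Gamma_k\to\Gamma$ as $k\to\infty$.
\end{lem}

\begin{prop}\label{prop:inc}
Algorithm \ref{alg:branch} satisfies $\E\Delta=\Gamma_{2k}-\Gamma_k$ and
\[
\E\Delta^2\le C\begin{cases}N^6D^7k^{-2s}+N^3D^2k^{-s-1},&s<3/2,\\ N^3D^2k^{-s},&s\ge3/2.\end{cases}
\]
If $n\le N+1$, its expected cost is at most $CN^2Dk$.
\end{prop}

\section{Proofs of Theoretical results}\label{app:proofs}

\subsection{Proof relating to Theorem \ref{thm:main}}

The inputs matter only through their Gram matrix. One QR decomposition, at cost $\mathcal O(nN^2)$, therefore reduces to the case $n\le N+1$.

\emph{Fixed hyperparameter.} We have $k_0^s\ge N^3D^2$, and also $k_0^{2s}\ge N^6D^7$ when $s<3/2$. Proposition \ref{prop:inc}, together with $|\Delta_0|\le1$, gives for every $l\ge0$
\[
\E\Delta_l^2\le C2^{-(1+\delta)l},\qquad \E\,\COST(\Delta_l)\le CN^2Dk_02^l .
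\]
The normalizing sum of the $p_l$ lies in $[1,2]$, and $\sum_{l=0}^L2^{-\delta l/2}\le CJ$. Hence one draw of $\Delta_l/p_l$ has mean $\Gamma_{k_L}\in[-1,1]$, second moment at most $CJ$, and expected cost at most $CJN^2Dk_0$. Averaging $J$ draws gives
\begin{equation}\label{eq:Y}
\E Y^\Psi(\mu)=\Gamma^\Psi_{k_L}(\mu),\qquad \E[Y^\Psi(\mu)^2]\le C,\qquad \E\,\COST(Y^\Psi(\mu))\le CJ^2N^2Dk_0 .
\end{equation}
By Lemma \ref{lem:out}, uniformly in $\mu$,
\begin{equation}\label{eq:bias}
|\Gamma-\Gamma_{k_L}|\le\sum_{l>L}\|\Delta_l\|_2\le C2^{-L/2}\le CM^{-1/2}.
\end{equation}

\emph{The outer chain.} Let $\bar p=\bar\Pi(\hat p)\in[\kappa,1]$. The PMMH kernel $K$ leaves $\Pi$ invariant. An independence proposal with guide $\hat p^*$ is accepted with probability $1\wedge(\hat p^*/\hat p)\ge\hat p^*$. Thus $K\ge\frac12\bar p\,\Pi\ge\frac\kappa2\Pi$, and so
\[
\|K^tf-\Pi(f)\|_\infty\le2\|f\|_\infty(1-\kappa/2)^t .
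\]
Expanding the square shows that, from any start, an average of $f$ over $M$ steps has MSE at most $C\|f\|_\infty^2/M$.

Let $A^\Psi=\bar pM^{-1}\sum_tY^\Psi(\mu_t)/\hat p_t$. Given the chain, its variance is at most $C/M$ by \eqref{eq:Y}. Its conditional mean is the average of $f=\bar p\,\Gamma^\Psi_{k_L}/\hat p$, for which $|f|\le1/\kappa$ and $\Pi(f)=\pi_0(\Gamma^\Psi_{k_L})$. With \eqref{eq:bias}, and the same argument for $\Psi=1$,
\[
\E[(A^\Psi-Z\pi(\varphi))^2]+\E[(A^1-Z)^2]\le C/M .
\]
The ratio \eqref{eq:est} equals $A^\Psi/A^1$. If $A^1\ge Z/2$, then
\[
|\hat\varphi_M-\pi(\varphi)|\le2Z^{-1}\big(|A^\Psi-Z\pi(\varphi)|+|A^1-Z|\big).
\]
Otherwise the error is at most $2\le4|A^1-Z|/Z$. This proves the MSE bound.

\emph{Cost.} Since $\bar\Pi\le\Pi/\kappa$ and $\Pi\le\bar\Pi/\kappa$, invariance shows that the law of each $\mu_t$ is at most $\kappa^{-2}\pi_0$. Integrate the cost in \eqref{eq:Y}, using $k_0\le2N^{3/s}D^{\omega(s)}$ and $J\le C\min\{(2s-1)^{-1},\log M\}$. The last assertion follows from $2+3/s<8$ and $1+\omega(s)<8$, with $M$ of order $(Z\varepsilon)^{-2}$. \qed

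\subsection{Proof relating to Corollary \ref{cor}}

Take $\hat p\equiv1$ and $Q=\pi_0$. It suffices to bound $Z$ from below uniformly in $D$. Condition on scales with $\sigma_A^2\zeta(2s)\le1$ and $\sigma_b\le1$. Then $|h_0(x)|^2\le1+|x|^2$, and \eqref{eq:layer} gives $\E|h_d(x)|^2\le1+\frac12\E|h_{d-1}(x)|^2$. Thus $\E|g(x,\theta)|^2\le m(3+|x|^2)$ at every depth. By Markov's inequality, with probability at least $1/2$ all $N$ training outputs lie in a ball independent of $D$. The likelihood factors are continuous and positive, hence bounded below on that ball. \qed

\subsection{Proof relating to Lemma \ref{lem:stab}}

We may assume $\rho=\rho(h,h')\le1/4$. Put $v=h'-h$ and $h_u=h+uv$ for $u\in[0,1]$. By \eqref{eq:rho}, $|v|/|h_u|\le4\rho$. The function $G(u)=\ip\xi{H(h_u)}$ is continuous and piecewise affine. For a smooth nondecreasing $f:\R\to[0,1]$,
\begin{equation}\label{eq:rice}
\E|f(G(1))-f(G(0))|\le\int_0^1\E\big[f'(G(u))\,|\dot G(u)|\big]\,du .
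\end{equation}

Fix $u$. Every hidden vector is nonzero because $\bar b>0$, so almost surely no pre-activation vanishes. Suppose a layer receives a vector $y$ with $u$-derivative $\dot y$. The Gram matrix of its output and the derivative of that output is
\[
\begin{pmatrix}\bar b^2&0\\0&0\end{pmatrix}+\sum_j\alpha_j^2\,\iota_j\,w_jw_j^T,\qquad
w_j=\begin{pmatrix}\ip{\xi_j}y\\ \ip{\xi_j}{\dot y}\end{pmatrix},\quad \iota_j=\one\{\ip{\xi_j}y>0\}.
\]
Changing the sign of $\xi_j$ preserves $w_jw_j^T$ and flips $\iota_j$. Given $(y,\dot y)$, the $\iota_j$ are therefore independent fair bits, independent of the matrices $w_jw_j^T$. The law of these matrices depends only on the Gram matrix of $(y,\dot y)$.

Consider now the affine network obtained by replacing each activation $\nu(z)$ with $\iota z$, for an independent fair bit $\iota$. By the previous paragraph, its $2\times2$ Gram matrices form the same Markov chain. The pair $(G(u),\dot G(u))$ is centred Gaussian given the last Gram matrix, so it has the same law in both networks.

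In the affine network, condition on the bits, on $\xi$, and on all Gaussian vectors after the first layer. The output is then a constant plus a fixed linear combination of the first-layer variables $\ip{\xi_j}{h_u}$. Hence, conditionally,
\[
(G(u),\dot G(u))\overset{d}=\big(c+\tau\ip{\xi'}{h_u},\ \tau\ip{\xi'}v\big)
\]
for constants $c\in\R$, $\tau\ge0$ and a standard Gaussian vector $\xi'$. When $H$ is the identity, this holds directly with $c=0$, $\tau=1$.

Write $\ip{\xi'}{h_u}=|h_u|z$. Then $\E[\,|\ip{\xi'}v|\mid z]\le|v|(1+|z|)$. Also $(1+|z|)e^{-z^2/2}/\sqrt{2\pi}\le1$. If $\tau>0$, the conditional expectation of $f'(G)|\dot G|$ is thus at most
\[
\tau|v|\int_\R f'(c+\tau|h_u|z)\,dz\le\frac{|v|}{|h_u|}\le4\rho .
\]
If $\tau=0$ it vanishes. Insert this into \eqref{eq:rice} and let $f$ converge pointwise to $\one_{(t,\infty)}$.

For the last claim take $t=0$. A Gaussian hyperplane separates two vectors at angle $\vartheta$ with probability $\vartheta/\pi$, and $4\pi<13$. \qed

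\subsection{Proof relating to Lemma \ref{lem:tail}}

Fix an integer $1\le q\le k$ and split $\{1,\dots,2k\}$ into residue classes modulo $q$. With $r=\lfloor k/q\rfloor\ge k/(2q)$, each class has $\lambda^k$-mass at least
\[
(2s-1)\sum_{i=1}^r(iq)^{-2s}+rk^{-2s}\ge q^{-2s}\Big(1-(k/q)^{1-2s}+\tfrac12(k/q)^{1-2s}\Big)\ge\tfrac12q^{-2s}.
\]
Since $\E\nu(z)^2=1/2$ and $\E\nu(z)^4=3/2$, the contribution $S'$ of one class satisfies $\E S'\ge q^{-2s}/4$ and $\E[S'^2]\le6(\E S')^2$. The Paley--Zygmund inequality gives $\bbP(S'\ge q^{-2s}/8)\ge1/24$. The classes are independent, so
\[
\bbP(S<q^{-2s}/8)\le(23/24)^q,\qquad 1\le q\le k .
\]
Let $E_i=\{S_i\ge k^{-2s}/8\}$. It follows that $\bbP(E_i^c)^{1/2}\le Ck^{-s}$ and
\[
\E[S_i^{-2}\one_{E_i}]\le64\sum_{q\ge1}q^{4\bar s}(23/24)^{q-1}\le C .
\]
By Cauchy--Schwarz, the sum in the lemma is at most
\[
\Big(\sum_iW_i^2\Big)^{1/2}\Big(\sum_i\one_{E_i}/S_i\Big)^{1/2}+\sum_i\one_{E_i^c}.
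\]
The inequalities of H\"older and Minkowski finish the proof. \qed

\subsection{Proof relating to Lemma \ref{lem:one}}

We drop the layer index.

\emph{Parts (i) and (ii).} Let $e=h/|h|$ and $e'=h'/|h'|$. Put $\psi=\big((\lambda^k_j)^{1/2}\nu(\ip{\xi_j}e)\big)_j$, and define $\psi'$ likewise from $e'$. We compare both vectors with $h^*=|h|e'$.

We have $|F(h)-F(h^*)|=a|h||\psi-\psi'|$ and $|F(h)|\ge a|h||\psi|$. Since $\nu$ is 1-Lipschitz and $\sum_j\lambda_j^k\le2s+1$, the $L^4$ norm of $|\psi-\psi'|$ is at most $C\vartheta(h,h')$. By \eqref{eq:rho} and Lemma \ref{lem:tail},
\[
\|\rho(F(h),F(h^*))\|_2\le C(\vartheta(h,h')+k^{-s}).
\]
Next, $F(h^*)$ and $F(h')$ lie on the curve $y\mapsto(\bar b,a\exp(y)\psi')$, at $y=\log|h|$ and $y=\log|h'|$. Along this planar curve the log-norm is 1-Lipschitz in $y$. The polar angle is $\frac12$-Lipschitz and stays in $[0,\pi/2)$. Therefore
\[
\rr(F(h^*),F(h'))\le\rr(h,h'),\qquad \vartheta(F(h^*),F(h'))\le2\rr(h,h').
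\]
The triangle inequality gives both claims.

\emph{Part (iii).} The vectors $\phi_j=\big(\nu(\ip{\xi_j}{\tilde h^i}/|\tilde h^i|)\big)_{i=0}^N$ are independent copies of a vector $\phi$. Put $\bar K=\E[\phi\phi^T]$, which may be singular.

Let $\xi$ be the projection of the Gaussian vector defining $\phi$ onto the span of the $\tilde h^i$, and let $q\le N+1$ be the dimension of that span. Then $|\phi|^2\le(N+1)|\xi|^2$. By homogeneity, $\phi/|\xi|$ is independent of $|\xi|$, and $\E|\xi|^4/\E|\xi|^2=q+2$. Hence for every vector $u$,
\begin{equation}\label{eq:lev}
\E[|\phi|^2\ip u\phi^2]\le(N+1)(N+3)\,\E[\ip u\phi^2].
\end{equation}

Consider a finite sum $B=\sum_jw_j\phi_j\phi_j^T$ with $w_j\ge0$ and $t=\sum_jw_j>0$. Put $A=\E B=t\bar K$, and let $u$ be a unit eigenvector of $A$ with eigenvalue $\alpha$. If $\alpha=0$, then $B^{1/2}u=0$ almost surely. If $\alpha>0$, we use
\[
(B-A)u=(B^{1/2}+\sqrt\alpha\,I)(B^{1/2}-A^{1/2})u .
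\]
Together with independence and \eqref{eq:lev}, this gives
\[
\E|(B^{1/2}-A^{1/2})u|^2\le\frac{\E|(B-A)u|^2}{\alpha}
\le\frac{\sum_jw_j^2\;\E[|\phi|^2\ip u\phi^2]}{t\,\E[\ip u\phi^2]}\le CN^2\max_jw_j .
\]
Summing over an orthonormal eigenbasis bounds the Frobenius norm:
\begin{equation}\label{eq:sqrt}
\E\|B^{1/2}-(t\bar K)^{1/2}\|_F^2\le CN^3\max_jw_j .
\end{equation}

Let $T$ and $T'$ have rows $(\lambda_j^k)^{1/2}\phi_j^T$ and $(\lambda_j^{2k})^{1/2}\phi_j^T$, for $k<j\le4k$. Put $B=T^TT$ and $B'=T'^TT'$. The maps $F^k$ and $F^{2k}$ agree in all other coordinates. So the minimum in \eqref{eq:procrustes} is $a^2W^2$, where $W=\min_O\|T-OT'\|_F$. By polar decomposition, with $\|\cdot\|_*$ the nuclear norm,
\[
\max_O\tr(T^TOT')=\|T'T^T\|_*=\|B'^{1/2}B^{1/2}\|_*\ge\tr(B'^{1/2}B^{1/2}).
\]
Thus $W\le\|B^{1/2}-B'^{1/2}\|_F$.

All weights in $B$ and $B'$ are at most $2\bar sk^{-2s}$. Their totals are
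\[
t=k^{1-2s},\qquad t'=\sum_{k<j\le2k}\lambda_j+(2k)^{1-2s},
\]
and comparison with an integral gives $0\le t-t'\le(2s-1)k^{-2s}$. Apply \eqref{eq:sqrt} to $B$ and to $B'$. As $\tr\bar K=(N+1)/2$, we obtain $\|W\|_2\le CN^{3/2}k^{-s}$.

The variable $W$ is a $C\sqrt Nk^{-s}$-Lipschitz function of the Gaussian vectors $(\xi_j)$. Gaussian concentration therefore gives $\|W\|_4\le CN^{3/2}k^{-s}$.

Let $W_i$ be the norm of column $i$ of $T-OT'$ at the minimizer, so that $\sum_iW_i^2=W^2$. Let $S_i=\sum_j\lambda_j^k(\phi_j)_i^2$. Since $|F(\tilde h^i)|\ge a|\tilde h^i|\sqrt{S_i}$, term $i$ in (iii) is at most $C(1\wedge W_i/\sqrt{S_i})$ by \eqref{eq:rho}. Lemma \ref{lem:tail} with $p=N+1$ gives the bound $CN^2k^{-s}$. \qed

\subsection{Proof relating to Lemma \ref{lem:prop}}

Inequality \eqref{eq:second} follows from Lemma \ref{lem:one}(i) and (iii) and the triangle inequality.

For \eqref{eq:first}, condition throughout on $X_d$. Write $R(X_r)=\Theta_r+P_r$, where $\Theta_r$ sums the angles and $P_r$ sums the distances $\rr$. For $d\le r\le d'$, let $H_r=F^k_{d'}\circ\dots\circ F^k_{r+1}$, with $H_{d'}$ the identity. Then $h^i_{d'}=H_d(h^i_d)$ and $H_{r-1}=H_r\circ F_r^k$, so
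\[
\vartheta(h^i_{d'},\tilde h^i_{d'})\le\vartheta\big(H_d(h^i_d),H_d(\tilde h^i_d)\big)
+\sum_{r=d+1}^{d'}\vartheta\big(H_r(F_r^k(\tilde h^i_{r-1})),H_r(\tilde h^i_r)\big).
\]
In each term the map $H_r$ is independent of its two arguments, which depend only on layers up to $r$. Apply Lemma \ref{lem:stab}, sum over $i$, and use Lemma \ref{lem:one}(iii). This gives, for every $d'\ge d$,
\[
\E\Theta_{d'}\le C(R(X_d)+D\eta_k).
\]
Lemma \ref{lem:one}(ii) and (iii) give
\[
\E P_r\le\E P_{r-1}+C\,\E\Theta_{r-1}+C\eta_k .
\]
The coefficient of $\E P_{r-1}$ is exactly one. Summing over $d<r\le d'$ and inserting the bound on the angles proves \eqref{eq:first}. \qed

\subsection{Proof relating to Lemma \ref{lem:out}}

The bound $|\Dout|\le2$ follows from $|\Phi|\le1$.

Outside a countable set, a function on $\R$ of variation at most $\mathsf V$ is a constant plus an integral of the functions $\one_{(t,\infty)}$ against a signed measure of total variation at most $\mathsf V$. Change one output coordinate at a time, conditioning on $b'$ and on the other rows of $\Xi$. Lemma \ref{lem:stab}, with $H$ the identity, then gives
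\begin{equation}\label{eq:BV}
\E|\cL_i(\Xi h+b')-\cL_i(\Xi h'+b')|\le4m\mathsf V\rho(h,h').
\end{equation}

Use the notation of the output coupling, and put $\rho_i=\rho(h^i,\tilde h^i)$. Of the two Gaussian densities in the maximal coupling, the wider is at least $\exp(-m|\log t|)$ times the narrower. Thus $\bbP(z'\ne tz)\le m\rho_0$.

On the event $z'=tz$ we have $\Xi'=\Xi TO$, where $T=I+(t-1)ee^T$. Since $TO\tilde h^0=h^0$, the two values of $\Psi$ coincide. The rotation $O$ moves any vector through an angle at most $\rho_0$. By \eqref{eq:rho}, $\rho(y,Ty)\le C(1\wedge|t-1|)\le C\rho_0$ for every $y\ne0$. Hence $\rho(h^i,TO\tilde h^i)\le\rho_i+C\rho_0$. Telescoping the product of likelihood factors and using \eqref{eq:BV},
\[
\E|\Dout(X)|\le2m\rho_0+4m\mathsf V\sum_{i=1}^N(\rho_i+C\rho_0)\le CNR(X).
\]

For convergence, drive \eqref{eq:gram} for every $k$ with the same standard Gaussian vectors, by writing $u_j=K_{d-1}^{1/2}z_{j,d}$. Put $G(K,z)=\nu(K^{1/2}z)\nu(K^{1/2}z)^T$. For deterministic $K^k\to K$,
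\[
\E\Big\|\sum_j\lambda_j^kG(K^k,z_j)-\sum_j\lambda_jG(K,z_j)\Big\|_F
\le\|\lambda^k-\lambda\|_{\ell^1}\tr K^k+\|\lambda\|_{\ell^1}\E\|G(K^k,z)-G(K,z)\|_F\to0 .
\]
By induction over the independent layers, the final Gram matrices converge in probability. The conditional expectation of $\Phi$ given $K_{D-1}=K$ is bounded. It is continuous at every $K$ with positive diagonal, by the first part of the lemma applied to the columns of matrix square roots. Hence $\Gamma_k\to\Gamma$. \qed

The last argument applies equally to plain truncation, so our $\pi(\varphi)$ is the infinite-width limit considered in \cite{CCLL}.

\subsection{Proof relating to Proposition \ref{prop:inc}}

Given a move from $X$ to $X'$, the number of copies has mean $U(X')/U(X)$. Since $U(X_0)=1$, induction gives
\begin{equation}\label{eq:mto}
\E\sum_{X\in\cP_d}f(X)=\E[U(X_d)f(X_d)]
\end{equation}
for bounded $f$. This proves $\E\Delta=\E\Dout(X_{D-1})=\Gamma_{2k}-\Gamma_k$. As $R(X_0)=0$, \eqref{eq:first} and \eqref{eq:mto} also give
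\begin{equation}\label{eq:pop}
\E R(X_d)\le CD^2\eta_k,\qquad \E|\cP_d|\le C .
\end{equation}

\emph{Second moment for $s\ge3/2$.} There is a single particle. Lemma \ref{lem:out} and \eqref{eq:pop} give $\E\Delta^2\le2\E|\Dout(X_{D-1})|\le CND^2\eta_k$, as claimed.

\emph{Second moment for $s<3/2$.} Let $v_d(X)=\E[\Dout(X_{D-1})\,|\,X_d=X]$. By Lemma \ref{lem:out} and \eqref{eq:first},
\[
|v_d(X)|\le CN(DR(X)+D^2\eta_k)\le B\,U(X),\qquad B=CND^3\eta_k .
\]
The variables $W_d=\sum_{X\in\cP_d}v_d(X)/U(X)$ form a martingale with $|W_0|\le B$.

A particle $X$ has $n_X\le1+U(X')/U(X)$ children. By \eqref{eq:second}, $\E[U(X')^2|X]\le CU(X)^2$, so $\E[n_X^2|X]\le C$. Its children contribute at most $Bn_X$ in absolute value to the next $W_d$. Different particles contribute independently given the current population. By \eqref{eq:pop}, $\E[(W_d-W_{d-1})^2]\le CB^2$. Orthogonality of martingale increments gives
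\[
\E W_{D-1}^2\le CDB^2=CN^6D^7k^{-2s}.
\]
Given $\cP_{D-1}$, the output $\Delta$ has mean $W_{D-1}$. By Lemma \ref{lem:out}, its conditional variance is at most $CNk^{-1}\sum_{X\in\cP_{D-1}}R(X)/U(X)^2$. By \eqref{eq:mto}, \eqref{eq:pop} and $U\ge1$, this has expectation at most $CND^2\eta_k/k=CN^3D^2k^{-s-1}$. Adding the two bounds proves the claim.

\emph{Cost.} A move needs the $\xi_{j,d}$ only on the span of the $2N+2$ current vectors. After the first layer, an orthonormal basis of this span costs $\mathcal O(kN^2)$. In the first layer the ambient dimension is already at most $N+2$. Drawing $4k$ Gaussian vectors in these coordinates and evaluating the features costs $\mathcal O(kN^2)$.

The Procrustes problem can be solved within the span of the columns of $T$ and $T'$, which has dimension at most $\min\{3k,2N+2\}$. It too costs $\mathcal O(kN^2)$. After one more reduction to a span, each of the $k$ output draws has expected cost $\mathcal O(N^2)$. By \eqref{eq:pop}, the expected total is at most $CN^2Dk$. \qed

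\subsection{Proof relating to Proposition \ref{prop:lower}}

Here constants may depend on the hyperprior, but not on $D$, $k$ or $\varepsilon$. Let $g^{(k)}$ be the output at $x_0$ of the plain truncation of width $k\le\infty$. Given the hidden layers and $\mu$, it is $\cN(0,q^{(k)}_{D-1})$, where
\[
q^{(k)}_0=\sigma_b^2+\sigma_A^2,\qquad q^{(k)}_d=\sigma_b^2+\sigma_A^2q^{(k)}_{d-1}\sum_{j\le k}j^{-2s}\nu(z_{j,d})^2 .
\]
The normalized pre-activations $z_{j,d}$ are independent standard normal variables, independent of $\mu$. The function $\chi(q)=\E\Psi(\sqrt q\,z)$ satisfies
\[
\chi'(q)=\tfrac12q^{-1/2}\,\E[z\one\{0<z<q^{-1/2}\}]>0,\qquad \chi'(q)\ge cq^{-3/2}\quad(q\ge1).
\]
To compare expectations we may use the same $z_{j,d}$ for all $k$. The magnitude of the bias at width $k$ is then $\E[\chi(q^{(\infty)}_{D-1})-\chi(q^{(k)}_{D-1})]$, whose integrand is almost surely positive. So in both parts $L_{\max}\to\infty$ as $\varepsilon\to0$.

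\emph{Part (a).} Let $D\ge3$. Each sample at level $l$ costs at least $4^l$. If that level is used and its samples have variance $V_l$, then $\varepsilon^2\COST\ge4^lV_l$.

Fix a small $\gamma_0\in(0,1)$, and put $l=\lfloor\gamma_0D^2\rfloor$ and $k=2^l$. For small $\varepsilon$ we have $L_{\max}\ge l$. The variance at the base level is at least $c>0$, because $q_{D-1}\ge\sigma_b^2$. This settles the case $L_{\min}\ge l$. Otherwise level $l$ is used, and $V_l$ is the variance of $\Psi(g^{(k)})-\Psi(g^{(k/2)})$.

In the network of width $k$, let $S'$ and $S''$ be the sums of $j^{-2s}\nu(z_{j,D-1})^2$ over $j\le k/2$ and $k/2<j\le k$. Write $q=q^{(k)}_{D-2}$. Condition on everything except the output weights with $j>k/2$. Then $g^{(k/2)}$ is fixed, while $g^{(k)}=W+\tau z$ with $W$ fixed, $z$ standard normal and $\tau^2=\sigma_A^2qS''$.

If $|W|\le\tau$ and $\tau\ge1$, then $\Psi(g^{(k)})$ equals $1$ for $z\ge2$ and $0$ for $z\le-1$. Hence
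\[
V_l\ge c\,\bbP(|W|\le\tau,\ \tau\ge1).
\]
Consider the independent events
\[
\{S'\le C,\ S''\ge ck^{1-2s}\},\qquad \{z_{1,d}\ge1\text{ for all }d\le D-2\},\qquad\{\log\sigma_A\ge2\gamma_0D+1\}.
\]
The first has probability at least $c$, by the Markov and Paley--Zygmund inequalities. Their intersection therefore has probability at least $\exp(-C\gamma_0^2D^2-CD)$, with $C$ independent of $\gamma_0$.

On the intersection, $\sigma_A^2q\ge\sigma_A^{2D}\ge e^{2D}k^4$. Since $2s-1<4$, this gives $\tau\ge1$ for large $D$. Given the hidden layers and $\mu$, the variable $W$ is centred Gaussian. Its variance is $\sigma_b^2+\sigma_A^2qS'\le C\sigma_A^2q$, because $q\ge\sigma_b^2$ and $\sigma_A\ge1$. So $|W|\le\tau$ with conditional probability at least $ck^{1/2-s}$. We conclude that
\[
4^lV_l\ge c\,k^{5/2-s}\exp(-C\gamma_0^2D^2-CD).
\]
As $s<5/2$, a sufficiently small $\gamma_0$ makes this at least $e^{cD^2}$ for all large $D$.

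\emph{Part (b).} For $k\ge3$, the event $2s-1\le1/\log k$ has probability $(\log k)^{-3}$. On it, $e^{-2}/j\le j^{-2s}\le1/j$ for all $j\le k^2$. Given such an $s$, the sum of $j^{-2s}\nu(z_{j,1})^2$ over $j\le k$ has mean at most $\log k$, and the sum over $k<j\le k^2$ has mean at least $c\log k$. Both have bounded variance.

By Chebyshev's inequality, for large $k$ and with conditional probability at least $1/2$,
\[
1\le q_1^{(k)}\le C\log k,\qquad q_1^{(\infty)}-q_1^{(k)}\ge c\log k .
\]
The bound on $\chi'$ shows that the bias is at least $c(\log k)^{-3}(\log k)^{-1/2}$. A bias of at most $\varepsilon$ therefore requires a finest width $k\ge\exp(c\varepsilon^{-2/7})$, and one sample at that width costs at least $k$. \qed

\end{document}
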